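\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage[a4paper, left=3cm, right=3cm, top=3.5cm, bottom=3.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Op}{\operatorname{Op}}
\allowdisplaybreaks

\begin{document}
\title[Local recovery of the past and loss of controllability]{Local recovery of the past and loss of controllability for non-autonomous fractional diffusion equations with non-degenerate multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

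\subjclass[2020]{35R11, 60H15, 93B05, 93B07, 35R30.}
\keywords{Non-autonomous, Caputo derivative, multiplicative noise, backward uniqueness, approximate controllability, neutral equation.}

\begin{abstract}
We study stochastic diffusion equations with a Caputo derivative of order $\frac12<\gamma<1$, an elliptic operator with smooth time-dependent coefficients, a drift of at most linear growth and a noise coefficient comparable to the state. We prove that, for zero initial data, the variance of the final state on an open set bounds the whole past of the solution on every compact subset. No boundary condition, a priori bound or smallness assumption is needed. The estimate is false for $\gamma=1$ and false without noise. It yields local backward uniqueness for $H^1$ initial data. It also shows that neutral systems with infinite delay, whose delay terms are bounded, are not approximately controllable if such a noise acts on an open set outside the control region. For a model with linear noise and bounded Lipschitz perturbations we obtain a necessary and sufficient condition for approximate controllability.
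\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Diffusion in a medium with memory is often modelled by a fractional time derivative, and random fluctuations of the medium by a noise proportional to the state. A control can usually act on only a part of the medium. The basic question is whether it can steer the state in the remaining part.

For equations of integer order it often can. Tang and Zhang \cite{TZ} proved null controllability of stochastic parabolic equations with a second control in the diffusion. L\"u \cite{Lu} obtained null and approximate controllability with one localized control when the noise coefficient does not depend on the space variable. In 2026, L\"u and Wang \cite{LW} did the same for analytic coefficients on the torus, and Hern\'andez-Santamar\'ia and Peralta \cite{HP} proved null controllability for some nonlinear noises. In the other direction, Huang and Liu \cite{HL} showed that null controllability fails for certain smooth compactly supported coefficients.

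For deterministic equations of fractional order, Fujishiro and Yamamoto \cite{FY} proved approximate controllability from any subdomain in the autonomous symmetric case. L\"u and Zuazua \cite{LZ} showed that the state cannot be brought to rest. Chorfi, Et-tahri and Maniar \cite{CEM} showed that bounded localized controls cannot in general bring it to zero even at a single time. Neither obstruction affects approximate controllability. For stochastic equations of fractional order, approximate controllability is commonly deduced from that of the linear part under a uniform bound on the nonlinear terms, see for example \cite{SSA}. Such a bound excludes a noise proportional to the state.

In 2024, Khatoon, Raheem and Afreen \cite{KRA} studied non-autonomous neutral systems with infinite delay of the form
\begin{equation}\label{sys}
\left\{\begin{aligned}
&{}^C\!D^{\gamma}\big[\vartheta(t)-f(t,\vartheta_t)\big]+A(t)\big[\vartheta(t)-f(t,\vartheta_t)\big]\\
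&\qquad\qquad=B\upsilon(t)+g\big(t,\vartheta_t,\vartheta(t)\big)+h\big(t,\vartheta(t)\big)\frac{dw(t)}{dt},\qquad t\in J=[0,\ell],\\
&\vartheta_0=\phi ,
\end{aligned}\right.
\end{equation}
where $\vartheta_t(s)=\vartheta(t+s)$ for $s\le0$. Their model example is $A(t)=-\kappa(x,t)\Delta$. Their controllability theorem assumes that the linear control operator is invertible and that certain constants are small.

Motivated by \cite{KRA}, we ask what a localized control can achieve in \eqref{sys}. We take $\frac12<\gamma<1$. For $\gamma\le\frac12$ the kernel $t^{\gamma-1}$ is not square integrable, and the stochastic term is in general undefined. On an open set $U\subset\R^n$ where the control does not act, the equation has the form
\begin{equation}\label{loc}
{}^C\!D^\gamma y+A(t)y=G+H\,\frac{dw}{dt},\qquad y(0)=y_0 .
\end{equation}
Let $A(t)$ be elliptic of second order with smooth coefficients. Suppose, for instance, that $y_0=0$, $|G|\le L|y|$ and $H=by$, where $b$ is any predictable field with $L^{-1}\le b\le L$. Our main result, Theorem \ref{main}, then gives
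\begin{equation}\label{var}
E\int_0^\ell\!\!\int_{U'}y(t,x)^2\,dx\,dt\le C\int_U\operatorname{Var}y(\ell,x)\,dx\qquad\text{for every }U'\Subset U .
\end{equation}
Nothing is assumed on $\partial U$ or outside $U$. So a control cannot produce a large state in $U'$ without leaving a large variance in $U$ at the final time. The theorem has three consequences.
\begin{itemize}
\item For a Lipschitz drift and a Lipschitz, strongly monotone noise coefficient, both acting pointwise, the final state on $U$ determines the solution on $J\times U$ among solutions with $H^1$ initial data (Corollary \ref{unique}).
\item Suppose that the delay terms in \eqref{sys} are bounded, that $g$ grows at most linearly, and that $h$ grows linearly on some open set where the control does not act. Then \eqref{sys} is not approximately controllable, whatever the time and the initial state. If $f=0$, the reachable set is nowhere dense (Theorem \ref{neg}).
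\item For the model of \cite{KRA} with smooth $\kappa$, noise $b(x)\vartheta\,dw$ with $b$ continuous, and bounded Lipschitz perturbations, we characterize approximate controllability from an open set with negligible boundary (Theorem \ref{crit}). For $\kappa\equiv1$ it holds exactly when $b$ vanishes outside the control region. Thus an arbitrarily small constant $b\ne0$ destroys the result of \cite{FY}, although a constant $b$ is harmless when $\gamma=1$ \cite{Lu}.
\end{itemize}

The closest results to \eqref{var} that we know concern backward problems. For deterministic fractional diffusion they are due to Sakamoto and Yamamoto \cite{SY} and, with time-dependent coefficients and restrictions on the final time, to Zhang and Zhou \cite{ZZ}. For stochastic parabolic equations see L\"u \cite{Lu2} and Barbu and R\"ockner \cite{BR}. These works use a boundary condition and the final state in the whole domain. In their settings the local estimate \eqref{var} is false (Remark \ref{sharp}).

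The proof borrows three ideas. A weighted estimate recovers the integrand of an It\^o process from its final value, as in the theory of backward stochastic equations \cite{PP}. High frequencies are damped only algebraically, as exploited in \cite{SY}. Finally, the memory of a nonlocal operator can produce an arbitrary finite jet, as observed by Dipierro, Savin and Valdinoci \cite{DSV} and, for the Caputo derivative, by Bucur \cite{Bu}. We use them in three frequency ranges with a common time weight. The losses are small enough for an iteration over nested balls to remove all dependence on the exterior.

Section 2 gives the assumptions and auxiliary lemmas. Section 3 proves the local estimate and the loss of controllability. Section 4 treats the model equation, and Section 5 concludes.

\section{\textbf{Preliminaries and Assumptions}}

Throughout, $\frac12<\gamma<1$ and $\ell>0$. We work on a probability space with a filtration $(\F_t)$ satisfying the usual conditions and a real $(\F_t)$-Wiener process $w$. We put
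\[
k(t)=\frac{t^{\gamma-1}}{\Gamma(\gamma)},\qquad k_0(t)=\frac{t^{-\gamma}}{\Gamma(1-\gamma)},
\]
so that $k*k_0=1$, where $*$ is convolution on the half-line. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ in the space variable, and $\|\cdot\|$ also denotes the corresponding operator norm. For a random function $\eta$ and a process $F$ we write
\[
|\eta|_U^2=E\|\eta\|^2_{L^2(U)},\qquad \nn{F}_U^2=\int_0^\ell|F(t)|_U^2\,dt ,\qquad \nn{F}=\nn{F}_{\R^n}.
\]
Let $U\subset\R^n$ be open. We assume the following on the operator.
\begin{itemize}
\item[(B1)] $A(t)=-\sum a_{ij}(t,x)\partial_i\partial_j+\sum a_i(t,x)\partial_i+a_0(t,x)$ has real deterministic coefficients in $C^\infty(J\times U)$, and $(a_{ij})$ is symmetric and positive definite at each point.
\end{itemize}

\begin{definition}\label{defloc}
Let $y_0\in L^2(\Omega,\F_0;L^2(U))$. Let $y,G,H$ be predictable processes with values in real $L^2(U)$ such that $\sup_t(|y(t)|_U+|H(t)|_U)+\nn{G}_U<\infty$. We call $y$ a \emph{local solution} of \eqref{loc} in $U$ if, for every $t\in J$, almost surely and in the sense of distributions in $U$,
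\begin{equation}\label{vol}
y(t)=y_0+\int_0^tk(t-r)\big[G(r)-A(r)y(r)\big]dr+\int_0^tk(t-r)H(r)\,dw(r).
\end{equation}
\end{definition}

The only relation between $y$, $G$ and $H$ that we need is the following.
\begin{itemize}
\item[(B2)] There are $L\ge1$, a measurable field $\zeta\ge0$ with $\nn{\zeta}_U<\infty$, and a function $\Phi$ equal to one of $p\mapsto\pm p$, $p\mapsto\pm|p|$, such that almost everywhere in $\Omega\times J\times U$
\[
|G|+|H|\le L|y|+\zeta,\qquad H\,\Phi(y)\ge L^{-1}y^2-\zeta^2 .
\]
\end{itemize}
The second inequality is what we mean by non-degenerate multiplicative noise. For bounded $U$ it allows, for example, $H=by+\sin y$ and $H=b\sqrt{1+y^2}$ with any constant $b\neq0$.

Let $\eta$ be a square integrable random variable with values in a separable Hilbert space. We denote by $\DD_s\eta$ the predictable process for which $\int_0^\ell\DD_s\eta\,dw(s)$ is the orthogonal projection of $\eta$ onto the closed space of It\^o integrals. By the It\^o isometry,
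\begin{equation}\label{bessel}
E\int_0^\ell\|\DD_s\eta\|^2ds\le E\big\|\eta-E[\eta\,|\,\F_0]\big\|^2 .
\end{equation}
The map $\DD$ is linear and commutes with deterministic bounded operators and with Bochner integrals. If $\eta$ is $\F_t$-measurable, then $\DD_s\eta=0$ for $s>t$. For a process $F$ we use a jointly measurable version of $\DD_sF(r)$.

We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The orthogonal Fourier projections onto $\langle\xi\rangle\le\Lambda$ and $\langle\xi\rangle>\Lambda$ are $\Pi_{\le\Lambda}$ and $\Pi_{>\Lambda}$. Let $S^j$ be the class of symbols with $|\partial_x^\beta\partial_\xi^\alpha p|\le C_{\alpha\beta}\langle\xi\rangle^{j-|\alpha|}$ on $\R^{2n}$, and let $\Psi^j=\Op S^j$.

\begin{lemma}[{\cite[Section 18.1]{Ho}}]\label{pdo}
If $p\in S^i$ and $q\in S^j$, then $\Op(p)\Op(q)-\Op(pq)\in\Psi^{i+j-1}$, and $\Op(p)$ maps $H^{s+i}(\R^n)$ boundedly into $H^s(\R^n)$. Each norm or seminorm of the result is controlled by finitely many seminorms of the symbols.
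\end{lemma}

The next two lemmas both fail for $\gamma=1$. For $\lambda,\sigma>0$ put
\[
\varpi_\lambda(\sigma)=\sigma^{\gamma-1}(1+\lambda\sigma^\gamma)^{-2}.
\]

\begin{lemma}\label{scalar}
Let $a$ be measurable on a bounded interval $(0,t)$, with $0<c_1\lambda\le a\le c_2\lambda$. There is $C=C(\gamma,c_1,c_2)$ with the following properties.
\begin{itemize}
\item[(i)] The integrable solution of $p=k-k*(ap)$ satisfies $C^{-1}\varpi_\lambda\le p\le C\varpi_\lambda$.
\item[(ii)] If $|F|\le\varpi_\lambda$, the integrable solution of $p=k*(F-ap)$ satisfies $|p|\le C\lambda^{-1}\varpi_\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $e_\lambda(\sigma)=\sigma^{\gamma-1}E_{\gamma,\gamma}(-\lambda\sigma^\gamma)$ solves $e_\lambda=k-\lambda k*e_\lambda$. The Mittag-Leffler function $E_{\gamma,\gamma}(-x)$ is positive for $x\ge0$ \cite{Sc}, and $x^2E_{\gamma,\gamma}(-x)\to-1/\Gamma(-\gamma)>0$ as $x\to\infty$ \cite[Theorem 1.4]{Po}. Hence $e_\lambda/\varpi_\lambda$ lies between two positive constants.

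The two equations are equivalent to
\[
p=e_{c_2\lambda}+e_{c_2\lambda}*\big((c_2\lambda-a)p\big)\quad\text{and}\quad p=e_{c_2\lambda}*\big(F+(c_2\lambda-a)p\big).
\]
Their Neumann series converge. The kernels are nonnegative, and they increase when $a$ is replaced by $c_1\lambda$. So $e_{c_2\lambda}\le p\le e_{c_1\lambda}$ in (i), and $|p|\le e_{c_1\lambda}*|F|$ in (ii). Finally,
\[
(\varpi_\lambda*\varpi_\lambda)(\sigma)\le2\varpi_\lambda(\sigma/2)\int_0^\infty\varpi_\lambda\le C\lambda^{-1}\varpi_\lambda(\sigma).\qedhere
\]
\end{proof}

\begin{lemma}[cf. \cite{DSV,Bu}]\label{jets}
For every $m\ge1$ there are $\theta_j\in C_c^\infty(0,\frac12)$ and $\psi_j\in C^\infty[0,1]$ such that $k*\psi_j=\theta_j$ and $\psi_j^{(i)}(1)=\delta_{ij}$ for $0\le i,j<m$.
\end{lemma}

\begin{proof}
For $\theta\in C_c^\infty(0,\frac12)$ the function $\psi=k_0*\theta'$ is smooth and $k*\psi=\theta$. Moreover $\psi^{(i)}(1)$ is a nonzero multiple of $\int\theta(u)(1-u)^{-1-\gamma-i}du$. These $m$ functionals of $\theta$ are linearly independent, so they can be given arbitrary values.
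\end{proof}

\section{\textbf{Main Result}}

We first localize. Let $B_R$ denote concentric balls, with $\overline{B_{2R_0}}\subset U$ and $R_0\le1$. We change the coefficients of $A$ outside a neighbourhood of $\overline{B_{2R_0}}$ so that $A$ is uniformly elliptic on $\R^n$ and all derivatives of its coefficients are bounded.

Given $R_0\le R<R+d\le2R_0$, choose $\chi,\tilde\chi,\chi_1\in C_c^\infty(B_{R+d};[0,1])$ whose derivatives of order $j$ are $O(d^{-j})$. We require $\chi=1$ on $B_R$, $\tilde\chi=1$ near $\operatorname{supp}\chi$, and $\chi_1=1$ near $\operatorname{supp}\tilde\chi$. Constants $C$ do not depend on $R$, $d$ or the solution. We use the Fourier multipliers
\[
M_\sigma=\sigma^{\gamma-1}\big(1+\sigma^\gamma\langle D\rangle^2\big)^{-2}.
\]

\begin{lemma}\label{rep}
Assume (B1). There are an integer $\nu\ge1$, independent of $R$ and $d$, and deterministic operators $Q$, $Z_1$, $Z_2$, depending measurably on $(t,r)$ with $0\le r<t\le\ell$, such that the following hold.
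\begin{itemize}
\item[(i)] The symbols of $Q(t,r)$ are real, bounded in $S^0$ and bounded below by $1/C$.
\item[(ii)] $Z_1(t,r)$ and $Z_2(t,r)$ map $L^2(B_{R+d})$ into $H^1(\R^n)$ with norm at most $Cd^{-\nu}$.
\item[(iii)] With $K=Q\chi+Z_1$, every local solution satisfies, for $0<t\le\ell$,
\begin{equation}\label{repf}
\begin{split}
\chi y(t)={}&\int_0^tM_{t-r}\Big\{K(t,r)\big[G(r)+k_0(r)y_0\big]+Z_2(t,r)y(r)\Big\}dr\\
&+\int_0^tM_{t-r}K(t,r)H(r)\,dw(r).
\end{split}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Fix $t$ and use the variable $\sigma=t-r$. In this proof, membership in $S^j$ or $\Psi^j$ is uniform in $t$ and $\sigma$.

Put $T_\sigma=1+\sigma^\gamma\langle D\rangle^2$. Then $\sigma^\gamma T_\sigma^{-1}\in\Psi^{-2}$. For $F\in\Psi^j$ the operators
\[
T_\sigma FT_\sigma^{-1}-F=[\langle D\rangle^2,F]\,\sigma^\gamma T_\sigma^{-1},\qquad
T_\sigma^{-1}FT_\sigma-F=-\sigma^\gamma T_\sigma^{-1}[\langle D\rangle^2,F]
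\]
belong to $\Psi^{j-1}$. Therefore
\begin{equation}\label{conj}
M_\sigma^{\pm1}FM_\sigma^{\mp1}-F\in\Psi^{j-1}.
\end{equation}
Let $\Sigma^j$ be the class of measurable families $p(\sigma,x,\xi)$ with $p/\varpi_{\langle\xi\rangle^2}(\sigma)\in S^j$. By \eqref{conj}, $\Op\Sigma^j=\Psi^jM_\sigma=M_\sigma\Psi^j$. Put $a=1+\sum a_{ij}(t-\sigma,x)\xi_i\xi_j$. By \eqref{conj} and Lemma \ref{pdo},
\[
\Op(p)A(t-\sigma)=\Op(ap+\mathcal Bp)
\]
with a linear map $\mathcal B:\Sigma^j\to\Sigma^{j+1}$.

For each $(x,\xi)$ solve the scalar equations
\[
p_0=k-k*(ap_0),\qquad p_j=-k*(ap_j+\mathcal Bp_{j-1}),\quad j=1,2 .
\]
We claim that $p_j\in\Sigma^{-j}$. Lemma \ref{scalar} with $\lambda=\langle\xi\rangle^2$ bounds $p_j$ itself. The Neumann series show that $p_j$ is smooth in $(x,\xi)$. A derivative $q=\partial_x^\beta\partial_\xi^\alpha p_j$ of positive order solves $q=k*(F-aq)$. By Leibniz' rule and induction, $|F|\le C\langle\xi\rangle^{2-j-|\alpha|}\varpi_\lambda$. Lemma \ref{scalar}(ii) now proves the claim.

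Set $Q=\Op(p_0/\varpi_{\langle\xi\rangle^2})$. It satisfies (i) by Lemma \ref{scalar}(i). Set also $P=\Op(p_0+p_1+p_2)$ and $\mathcal E=-\Op(\mathcal Bp_2)\in M_\sigma\Psi^{-1}$. Adding the three equations and returning to the variable $r$, we obtain
\begin{equation}\label{par}
P(t,r)=k(t-r)I-\int_r^tk(s-r)\big[P(t,s)A(s)+\mathcal E(t,s)\big]ds .
\end{equation}

By \eqref{vol}, $\tilde y=\chi_1y$ satisfies, in $H^{-2}(\R^n)$,
\[
\tilde y(s)=\int_0^sk(s-r)\big[d\Xi(r)-A(r)\tilde y(r)\,dr\big],
\]
where $d\Xi=\big(\chi_1G+k_0\chi_1y_0+[A,\chi_1]y\big)dr+\chi_1H\,dw$. Apply $P(t,s)A(s)+\mathcal E(t,s)$ to this identity, integrate over $0<s<t$, and subtract the result from the identity at $s=t$. The operator applied has norm $O((t-s)^{\gamma-1})$ from $H^{-2}$ to $H^{-4}$, and $k\in L^2(J)$. So the ordinary and stochastic Fubini theorems \cite{DZ} apply. By \eqref{par} the terms containing $PA\tilde y$ cancel, and we get
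\[
\tilde y(t)=\int_0^tP(t,r)\,d\Xi(r)+\int_0^t\mathcal E(t,r)\tilde y(r)\,dr .
\]
Multiplication by $\chi$ gives \eqref{repf} with
\[
Z_1=(M_\sigma^{-1}\chi P-Q\chi)\chi_1,\qquad Z_2=M_\sigma^{-1}\chi\big(\mathcal E\chi_1+P[A,\chi_1]\big).
\]

By \eqref{conj} and Lemma \ref{pdo}, $Z_1\in\Psi^{-1}$ and $[\tilde\chi,[\tilde\chi,P]]\in M_\sigma\Psi^{-2}$. Since $\chi\tilde\chi=\chi$ and $\tilde\chi[A,\chi_1]=0$, we have
\[
\chi P[A,\chi_1]=\chi\,[\tilde\chi,[\tilde\chi,P]]\,[A,\chi_1].
\]
So $Z_2\in\Psi^{-1}$ as well. These expressions are multilinear in the cut-offs, and their norms from $L^2$ to $H^1$ involve a fixed number of derivatives of the cut-offs. This proves (ii).
\end{proof}

\begin{theorem}\label{main}
Let $\frac12<\gamma<1$ and assume (B1). Let $U'\Subset U$, $L\ge1$ and $\varepsilon>0$. There is a constant $C=C(\gamma,\ell,A,U,U',L,\varepsilon)$ with the following property. For every local solution in $U$ that satisfies (B2), and every decomposition $y_0=y_0'+y_0''$,
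\begin{equation}\label{est}
\nn{y}_{U'}\le C\Big(\big|y(\ell)-E[y(\ell)\,|\,\F_0]\big|_U+\nn{\zeta}_U+|y_0'|_U\Big)+\varepsilon\,\|y_0''\|_{L^2(\Omega;H^1(U))}.
\end{equation}
\end{theorem}

The first term in parentheses is at most $|y(\ell)-\eta|_U$ for any $\F_0$-measurable $\eta$. The choice $\eta=Ey(\ell)$ gives \eqref{var}.

\begin{proof}
By a finite covering we may take $U'=B_{R_0}$. Denote by $\delta_0$ the sum in parentheses in \eqref{est}, and by $\delta_1$ the norm of $y_0''$. For a large integer $N$ put
\[
d=N^{-5},\quad \Lambda_0=Nd^{-\nu},\quad m=4(5\nu+1),\quad \sigma_0=N^{-2m-1},\quad \tau=e^{-N^2},\quad\Lambda_1=\tau^{-\gamma/2}.
\]
Thus $m$ is independent of $N$, and $\Lambda_0^4=N^m$. From now on constants $C$ are also independent of $N$. Define the weight
\[
\mu(t)=\mu_1(\ell-t)\,\mu_2(\ell-t),\qquad
\mu_1(\sigma)=\Big(\frac{\ell+\tau}{\sigma+\tau}\Big)^{2\gamma},\qquad
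\mu_2(\sigma)=\Big(\frac{\ell+\sigma_0}{\sigma+\sigma_0}\Big)^{N}.
\]
We have $V:=\mu_2(0)=e^{O(N\log N)}$. Hence $1\le\mu\le e^{2N^2}$ for large $N$.

Fix $R$ with $R_0\le R\le 2R_0-d$. Spatial norms of $y$, $G$, $H$ and of their images under $\DD_s$ are taken over $B_{R+d}$. Put
\[
\MM=\nn{\mu(|y|+|G|+|H|)}_{B_{R+d}},\qquad
\mathcal N(s)^2=\int_s^\ell\mu(r)^2\big(\|\DD_sy(r)\|+\|\DD_sG(r)\|\big)^2dr .
\]
By \eqref{bessel},
\begin{equation}\label{NM}
E\int_0^\ell\mathcal N(s)^2ds\le2\MM^2,\qquad E\int_0^\ell\|\DD_sy(\ell)\|^2ds\le\delta_0^2 .
\end{equation}

For $s\le r<\ell$ we write $\rho=\ell-s$ and $u=(\ell-r)/\rho\in(0,1]$. For $j\in\{0,m\}$ and $F\ge0$ we claim that
\begin{equation}\label{W}
\int_s^\ell u^{\gamma-1}(1-u)^j\mu_1(\ell-r)\mu_2(\rho)F(r)\,dr\le CN^{-j-1/2}\Big(\int_s^\ell\mu^2F^2dr\Big)^{1/2}.
\end{equation}
By the Cauchy--Schwarz inequality it suffices to show that
\[
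\rho\int_0^1u^{2\gamma-2}(1-u)^{2j}\Big(\frac{\rho u+\sigma_0}{\rho+\sigma_0}\Big)^{2N}du\le CN^{-2j-1}.
\]
If $\rho\le\sigma_0$, the left side is at most $C\sigma_0$. If $\rho\ge\sigma_0$, the last factor is at most $e^{-N(1-u)}$. The claim follows in both cases. The rest of the proof has five steps.

\medskip\noindent{\bf Step 1:} \emph{Low frequencies of the noise coefficient.}
Apply $\DD_s$ to \eqref{vol} and put $Y(t)=\DD_sy(t)$. For almost every $s$, almost surely, the identity
\begin{equation}\label{Y}
Y(t)=k(t-s)H(s)+\int_s^tk(t-r)\big[\DD_sG(r)-A(r)Y(r)\big]dr
\end{equation}
holds in $H^{-2}(B_{R+d})$ for almost every $t\in(s,\ell)$ and for $t=\ell$. Fix such an $s$ and such a sample point.

Let $v=\chi\Pi_{\le\Lambda_0}\varphi$ with $\|\varphi\|=1$. Then $\|v\|\le1$ and $\|v\|_{H^4}\le C\Lambda_0^4=CN^m$. Let $A^*$ be the formal adjoint of $A$, and put
\[
v_j=\frac{d^j}{du^j}\Big[u^{\gamma-1}A(\ell-\rho u)^*v\Big]_{u=1},\qquad 0\le j<m .
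\]
These functions lie in $C_c^\infty(B_{R+d})$ and satisfy $\|v_j\|_{H^2}\le CN^m$. With the functions of Lemma \ref{jets}, define
\[
\eta=\Gamma(\gamma)\rho^{1-\gamma}v,\qquad q(r)=-\sum_{j<m}\psi_j(u)v_j ,
\]
\[
z(r)=k(\ell-r)\eta+\int_r^\ell k(t-r)q(t)\,dt=u^{\gamma-1}v-\rho^\gamma\sum_{j<m}\theta_j(u)v_j .
\]
In particular $z(s)=v$. Pair \eqref{Y} with $q(t)$, integrate in $t$, and add the pairing of \eqref{Y} at $t=\ell$ with $\eta$. This gives
\begin{equation}\label{dual}
\langle H(s),v\rangle=\langle Y(\ell),\eta\rangle+\int_s^\ell\langle Y,q+A^*z\rangle\,dr-\int_s^\ell\langle\DD_sG,z\rangle\,dr .
\end{equation}

The functions $\theta_j$ vanish for $u\ge\frac12$. By the choice of $v_j$, the function $q+A^*z$ and its first $m-1$ derivatives in $u$ vanish at $u=1$. Using Taylor's formula for $u\ge\frac12$ and a direct bound for $u\le\frac12$, we find
\[
\|q+A^*z\|+\|z-u^{\gamma-1}v\|\le CN^mu^{\gamma-1}(1-u)^m .
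\]
Multiply \eqref{dual} by $\mu(s)$, which is at most $\mu_1(\ell-r)\mu_2(\rho)$. Apply \eqref{W} with $j=0$ to the contribution of $u^{\gamma-1}v$ to the last integral, and with $j=m$ to the remaining integrals. Taking the supremum over $\varphi$, we obtain
\begin{equation}\label{low}
\mu(s)\|\Pi_{\le\Lambda_0}\chi H(s)\|\le Ce^{2N^2}\|\DD_sy(\ell)\|+CN^{-1/2}\mathcal N(s).
\end{equation}

\medskip\noindent{\bf Step 2:} \emph{Intermediate frequencies of the noise coefficient.}
Applying $\DD_s$ to \eqref{repf} at $t=\ell$ gives
\begin{equation}\label{Drep}
\chi\DD_sy(\ell)=M_\rho K(\ell,s)H(s)+\int_s^\ell M_{\ell-r}\big[K(\ell,r)\DD_sG(r)+Z_2(\ell,r)\DD_sy(r)\big]dr .
\end{equation}
Let $\Pi'$ be the Fourier projection onto $\Lambda_0/2\le\langle\xi\rangle\le2\Lambda_1$. By Lemma \ref{rep}, $\|\Pi'Z_i\|\le C/N$ and $\|\Pi'K\|\le C$. On the range of $\Pi'$ we have $\lambda=\langle\xi\rangle^2\le4\tau^{-\gamma}$. For $\sigma\le\rho$ the quotient $(1+\lambda\rho^\gamma)/(1+\lambda\sigma^\gamma)$ is nondecreasing in $\lambda$. Hence
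\[
\|\Pi'M_\rho^{-1}M_{\ell-r}\|\le Cu^{\gamma-1}\frac{\mu_1(\ell-r)}{\mu_1(\rho)},\qquad
\mu(s)\|\Pi'M_\rho^{-1}\|\le CV\tau^{-2\gamma}\le Ce^{2N^2}.
\]
Apply $\mu(s)\Pi'M_\rho^{-1}$ to \eqref{Drep} and use \eqref{W} with $j=0$. With $Q=Q(\ell,s)$ we get
\begin{equation}\label{mid}
\mu(s)\|\Pi'Q\chi H(s)\|\le Ce^{2N^2}\|\DD_sy(\ell)\|+CN^{-1/2}\mathcal N(s)+CN^{-1}\mu(s)\|H(s)\| .
\end{equation}

It remains to remove $Q$. Lemmas \ref{pdo} and \ref{rep}(i) give the elliptic estimate $\|F\|\le C\|QF\|+C\|F\|_{H^{-1}}$. Fix a smooth nonincreasing $\beta$ with $\beta=1$ on $(-\infty,1]$ and $\beta=0$ on $[2,\infty)$, and put
\[
\Theta=\beta(\langle D\rangle/\Lambda_1)-\beta(2\langle D\rangle/\Lambda_0).
\]
Then $\Theta=\Theta\Pi'$, and the symbol of $\Theta$ equals $1$ for $\Lambda_0\le\langle\xi\rangle\le\Lambda_1$. The operators $\Lambda_0\Theta$ are bounded in $\Psi^1$, so $\|[Q,\Theta]\|\le C/\Lambda_0$. The elliptic estimate applied to $\Theta F$ yields
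\[
\|\Theta F\|\le C\|\Pi'QF\|+C\Lambda_0^{-1}\|F\|.
\]
Take $F=\chi H(s)$. Together with \eqref{low}, \eqref{mid} and \eqref{NM}, this gives
\begin{equation}\label{H}
\nn{\mu\,\Pi_{\le\Lambda_1}\chi H}\le CN^{-1/2}\MM+Ce^{2N^2}\delta_0 .
\end{equation}

\medskip\noindent{\bf Step 3:} \emph{High frequencies of the state.}
Let $\Pi''=\Pi_{>\Lambda_1/N}$ and $\pi(\sigma)=(1+\sigma/\tau)^{-2\gamma}$. For $r<t$,
\[
\|\Pi''M_{t-r}\|\le CN^4(t-r)^{\gamma-1}\pi(t-r),\qquad \frac{\mu(t)}{\mu(r)}\le V\,\frac{\pi(\ell-t)}{\pi(\ell-r)} .
\]
One of $\ell-t$ and $t-r$ is at least $(\ell-r)/2$. Hence
\[
\frac{\pi(\ell-t)\pi(t-r)}{\pi(\ell-r)}\le C\big[\pi(\ell-t)+\pi(t-r)\big].
\]
We use $\pi\le1$ where $t-r\le\tau$, and $\int_0^\infty\pi^2\le C\tau$ where $t-r>\tau$. This gives
\begin{equation}\label{ker}
\Big(\int_r^\ell\mu(t)^2\|\Pi''M_{t-r}\|^2dt\Big)^{1/2}\le CN^4V\tau^{\gamma-1/2}\mu(r).
\end{equation}

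By Lemma \ref{rep}, $K$ and $Z_2$ have norm $O(d^{-\nu})$ in $L^2$, and $K$ has norm $O(d^{-\nu})$ in $H^1$. In particular
\[
|\Pi''Ky_0|_{\R^n}\le Cd^{-\nu}\big(\delta_0+N\tau^{\gamma/2}\delta_1\big).
\]
Also $\int_0^\ell k_0\mu\,dr\le CV\tau^{1-2\gamma}$. Apply $\mu(t)\Pi''$ to \eqref{repf}. Estimate the stochastic integral by the It\^o isometry and the other integral by Minkowski's inequality. By \eqref{ker},
\[
\nn{\mu\,\Pi''\chi y}\le CN^4d^{-\nu}V\Big[\tau^{\gamma-1/2}\MM+V\tau^{1/2-\gamma}\delta_0+NV\tau^{(1-\gamma)/2}\delta_1\Big].
\]
Recall that $\frac12<\gamma<1$, $\tau=e^{-N^2}$ and $V=e^{O(N\log N)}$. For large $N$ it follows that
\begin{equation}\label{high}
\nn{\mu\,\Pi''\chi y}\le N^{-1}\MM+\Delta_N,\qquad\text{where }\Delta_N=e^{2N^2}\delta_0+e^{-N}\delta_1 .
\end{equation}

\medskip\noindent{\bf Step 4:} \emph{A contraction between two balls.}
Let $F\in L^2(\R^n)$ be real and put $F_1=F-\Pi''F$. The function $\Phi$ is $1$-Lipschitz and $\Phi(0)=0$. So $\|\Phi(F)-\Phi(F_1)\|\le\|\Pi''F\|$ and $\|\Phi(F_1)\|_{H^1}\le\Lambda_1N^{-1}\|F\|$. Therefore
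\[
\|\Pi_{>\Lambda_1}\Phi(F)\|\le\|\Pi''F\|+N^{-1}\|F\| .
\]
Splitting the inner product at the frequency $\Lambda_1$, we get
\[
\langle\chi H,\Phi(\chi y)\rangle\le\|\Pi_{\le\Lambda_1}\chi H\|\,\|\chi y\|+\|\chi H\|\big(\|\Pi''\chi y\|+N^{-1}\|\chi y\|\big).
\]
Since $\Phi(\chi y)=\chi\Phi(y)$, the second inequality in (B2), together with \eqref{H} and \eqref{high}, gives
\[
L^{-1}\nn{\mu\chi y}^2\le C\MM\big(N^{-1/2}\MM+\Delta_N\big)+\Delta_N^2 .
\]
The first inequality in (B2) gives $\MM\le(L+1)\nn{\mu y}_{B_{R+d}}+\Delta_N$. By Young's inequality there is $N_*$, independent of $R$ and of the solution, such that
\begin{equation}\label{contr}
\nn{\mu y}_{B_R}\le\tfrac12\nn{\mu y}_{B_{R+d}}+C\Delta_N\qquad\text{for }N\ge N_* .
\end{equation}

\medskip\noindent{\bf Step 5:} \emph{Removal of the larger ball.}
Suppose that $R+N^{-2}\le2R_0$. Apply \eqref{contr} $N^3$ times with the same $N$, and use $1\le\mu\le e^{2N^2}$. We obtain
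\begin{equation}\label{iter}
\nn{y}_{B_R}\le2^{-N^3}e^{2N^2}\nn{y}_{B_{R+N^{-2}}}+C\Delta_N .
\end{equation}
Choose $N_0\ge N_*$ so large that $\sum_{N\ge N_0}N^{-2}\le R_0$ and $2^{-N^3}e^{2N^2}\le e^{-3(N+1)^2}$ for $N\ge N_0$. Starting from $R=R_0$, apply \eqref{iter} successively with $N=N_0,N_0+1,\dots$. All the balls lie in $B_{2R_0}$, where the norm of $y$ is finite. So the remainder tends to zero, and
\[
\nn{y}_{B_{R_0}}\le C\Delta_{N_0}+C\sum_{N>N_0}e^{-3N^2}\Delta_N\le C\big(e^{2N_0^2}\delta_0+e^{-N_0}\delta_1\big).
\]
The constant does not depend on $N_0$. Taking $N_0$ with $Ce^{-N_0}\le\varepsilon$ proves \eqref{est}.
\end{proof}

\begin{remark}\label{sharp}
Both the noise and the memory are needed for \eqref{var}. If $G=H=0$, any nonzero deterministic solution produced by a source outside $U$ violates it. For $\gamma=1$, null controllability of the heat equation gives a deterministic $\bar y$ that solves the heat equation in $U$, vanishes at $t=0$ and $t=\ell$, and is not zero in $J\times U'$. Then $y=e^{w(t)-t/2}\bar y$ solves $dy=\Delta y\,dt+y\,dw$ in $U$ and violates \eqref{var}.
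\end{remark}

\begin{corollary}\label{unique}
Let $\frac12<\gamma<1$ and assume (B1).
\begin{itemize}
\item[(i)] Let $y^j$ be local solutions with the same $y_0\in L^2(\Omega;H^1(U))$, satisfying (B2) with the same $L$ and with $\zeta=0$. Suppose that $|y^j(\ell)-\eta|_U\to0$ for an $\F_0$-measurable $\eta$. Then $\nn{y^j}_{U'}\to0$ for every $U'\Subset U$, and $y_0=\eta=0$ in $U$.
\item[(ii)] Let $y^1,y^2$ be local solutions with $G=\hat g(t,x,y)$ and $H=\hat h(t,x,y)$. Suppose that $\hat g$ and $\hat h$ are uniformly Lipschitz in $y$, that $\partial_y\hat h\ge c>0$, and that $y^1_0-y^2_0\in L^2(\Omega;H^1(U))$. If $y^1(\ell)=y^2(\ell)$ in $U$, then $y^1(t)=y^2(t)$ in $U$ for all $t\in J$. If instead $y^1_0=y^2_0$, then $\nn{y^1-y^2}_{U'}\le C|y^1(\ell)-y^2(\ell)|_U$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Take $y_0'=0$ in \eqref{est}, let $j\to\infty$, and then let $\varepsilon\to0$. This gives $\nn{y^j}_{U'}\to0$, and so $\nn{G^j}_{U'}\to0$. Let $v\in C_c^\infty(U')$. Since $k\in L^2(J)$, equation \eqref{vol} shows that $E[\langle y^j(t),v\rangle\,|\,\F_0]\to\langle y_0,v\rangle$ in $L^2(\Omega)$, uniformly in $t$. Integration in $t$ gives $y_0=0$, and the choice $t=\ell$ gives $\eta=0$.

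(ii) The difference $y^1-y^2$ satisfies (B2) with $\Phi(p)=p$ and $\zeta=0$. The first claim follows from (i), applied to a constant sequence, and \eqref{vol}. The second is \eqref{est}.
\end{proof}

We now turn to the system \eqref{sys}. Let $\OO\subset\R^n$ be open, let $X=L^2(\OO)$, and let (B1) hold on $\OO$. Let $\wp$ be a phase space of $X$-valued histories; none of its properties will be used. The history $\phi$ is $\F_0$-measurable, and $y_0=\phi(0)-f(0,\phi)\in L^2(\Omega;X)$. Controls are square integrable predictable processes with values in a Hilbert space, which $B$ maps boundedly into $X$.

We call $\vartheta$ a solution of \eqref{sys} if $\vartheta_0=\phi$ and $y(t)=\vartheta(t)-f(t,\vartheta_t)$ is a local solution in $\OO$ with $G=B\upsilon+g$ and $H=h$. The \emph{reachable set} $\mathcal R\subset L^2(\Omega,\F_\ell;X)$ consists of the square integrable final values of all solutions, for all controls. The system is \emph{approximately controllable} if $\mathcal R$ is dense. We impose no boundary condition, so the next theorem covers every boundary condition and every additional boundary control.

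We assume that the following hold on some nonempty open set $U\subset\OO$.
\begin{itemize}
\item[(C1)] Every function in the range of $B$ vanishes on $U$.
\item[(C2)] $\|f(t,\psi)\|_{L^2(U)}\le M_f$ for all $(t,\psi)\in J\times\wp$.
\item[(C3)] There are $L$ and $\Phi$ as in (B2), and a bounded measurable map $\zeta_0:J\times\wp\times X\to L^2(U)$ with nonnegative values, such that almost everywhere in $U$
\[
|g(t,\psi,v)|+|h(t,v)|\le L|v|+\zeta_0(t,\psi,v),\qquad h(t,v)\Phi(v)\ge L^{-1}v^2-\zeta_0(t,\psi,v)^2 .
\]
\end{itemize}

\begin{theorem}\label{neg}
Let $\frac12<\gamma<1$ and assume (B1) and (C1)--(C3). Then the following hold for every $\ell>0$ and every $\phi$.
\begin{itemize}
\item[(i)] There are deterministic targets in $C_c^\infty(U)$ arbitrarily far from $\mathcal R$, so \eqref{sys} is not approximately controllable. The closure of $\mathcal R$ contains no ball of radius greater than $M_f$. In particular $\mathcal R$ is nowhere dense if $f=0$.
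\item[(ii)] Let $f=0$, $\zeta_0=0$ and $\phi(0)\in L^2(\Omega;H^1(U))$. A deterministic target can lie in the closure of $\mathcal R$ only if both the target and $\phi(0)$ vanish on $U$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\vartheta$ be a solution and $y=\vartheta-f$. In $U$ we have $G=g$, and
\[
H\Phi(y)\ge L^{-1}\vartheta^2-\zeta_0^2-(L|\vartheta|+\zeta_0)|f|\ge(4L)^{-1}y^2-C(\zeta_0+|f|)^2 .
\]
So (B2) holds with $4L$ in place of $L$ and with $\zeta=C(\zeta_0+|f|)$. The norm $\nn{\zeta}_U$ is bounded independently of the control. Part (ii) now follows from Corollary \ref{unique}(i).

For (i), take $\overline{B_{2R_0}}\subset U$ and an orthonormal sequence $e_j\in C_c^\infty(B_{R_0})$. It suffices to prove that, for every $\vartheta_1\in L^2(\Omega,\F_\ell;X)$ and $\alpha>M_f$,
\[
\liminf_{j\to\infty}\operatorname{dist}(\vartheta_1+\alpha e_j,\mathcal R)\ge\alpha-M_f .
\]
Suppose not. Along a subsequence there are solutions $\vartheta^j$ with $|\vartheta^j(\ell)-\vartheta_1-\alpha e_j|_{\OO}\le\alpha'<\alpha-M_f$. Then $|y^j(\ell)|_U$ is bounded. By Theorem \ref{main}, so are $\nn{y^j}_{B_{2R_0}}$ and $\nn{G^j}_{B_{2R_0}}$.

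Take expectations in \eqref{repf} with $R=d=R_0$ and $t=\ell$. This gives
\[
|E\langle y^j(\ell),e_j\rangle|\le C\int_0^\ell\|M_{\ell-r}e_j\|\Big(|y^j(r)|_{B_{2R_0}}+|G^j(r)|_{B_{2R_0}}+k_0(r)|y_0|_U\Big)dr .
\]
Each $M_\sigma:L^2(B_{R_0})\to L^2(\R^n)$ is compact and has norm at most $\sigma^{\gamma-1}$. By the Cauchy--Schwarz inequality and dominated convergence, the right side tends to zero. Hence
\[
\alpha'\ge E\langle\vartheta_1+\alpha e_j-\vartheta^j(\ell),e_j\rangle\ge\alpha-M_f-o(1),
\]
which is a contradiction.
\end{proof}

\section{\textbf{Application}}

We consider the model equation of \cite{KRA}, in any dimension and with a localized control. Let $\OO$ be a smooth bounded connected domain. Let $\omega\subset\OO$ be a nonempty open set whose boundary has measure zero. For a delay $t_*>0$ put $y(t)=\vartheta(t)-\hat f(t,\vartheta(t-t_*))$, and consider
\begin{equation}\label{ex}
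\left\{\begin{aligned}
&{}^C\!D^\gamma y-\kappa(x,t)\Delta y=1_\omega\upsilon+\hat g\big(t,\vartheta(t-t_*),\vartheta(t)\big)+\big[b(x)\vartheta+\hat h(t,\vartheta)\big]\frac{dw}{dt},\\
&y=0\ \text{ on }\partial\OO,\qquad \vartheta=\phi\ \text{ on }[-t_*,0].
\end{aligned}\right.
\end{equation}
Here $\kappa\in C^\infty(\overline\OO\times J)$ is positive, $b\in C(\overline\OO)$, and $\phi\in C([-t_*,0];X)$ is deterministic. The real functions $\hat f,\hat g,\hat h$ are bounded and Lipschitz. The filtration is the augmented filtration of $w$.

We recall the fundamental solution, following El-Borai \cite{EB}. The Dirichlet operator $A(r)=-\kappa(\cdot,r)\Delta$ is positive and self-adjoint for the weight $1/\kappa(\cdot,r)$. Put $S_0(t,r)=(t-r)^{\gamma-1}E_{\gamma,\gamma}(-(t-r)^\gamma A(r))$. Since $\|A(r)S_0(t,r)\|\le C/(t-r)$, the operators $S_1(t,r)=[A(r)-A(t)]S_0(t,r)$ are uniformly bounded. The Neumann series for
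\[
S(t,r)=S_0(t,r)+\int_r^tS(t,s)S_1(s,r)\,ds
\]
defines a family that is strongly continuous for $r<t$. It satisfies
\[
\|S(t,r)\|\le C(t-r)^{\gamma-1},\qquad S(t,r)v=k(t-r)v-\int_r^tk(t-s)A(s)S(s,r)v\,ds ,
\]
where the second identity holds in the sense of distributions. The mild solution of \eqref{ex} is defined, for $t>0$, by
\begin{equation}\label{mild}
y(t)=\int_0^tS(t,r)\big[k_0(r)y_0+1_\omega\upsilon+\hat g\big]dr+\int_0^tS(t,r)\big[b\vartheta+\hat h\big]dw(r).
\end{equation}
Picard iteration on successive intervals of length at most $t_*$ gives a unique predictable solution that is bounded in mean square. By Fubini's theorem it is a solution in the sense of Section 3. In this section the reachable set is formed from mild solutions only.

\begin{theorem}\label{crit}
Let $\frac12<\gamma<1$. Under the above assumptions, \eqref{ex} is approximately controllable if and only if both of the following conditions hold.
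\begin{itemize}
\item[(a)] $b=0$ on $\OO\setminus\overline\omega$.
\item[(b)] For every $s\in[0,\ell)$, the vectors $\int_s^\ell S(\ell,r)1_\omega\upsilon(r)\,dr$ with deterministic $\upsilon\in L^2(s,\ell;X)$ are dense in $X$.
\end{itemize}
If $\kappa\equiv1$, then (b) always holds, and (a) alone is necessary and sufficient.
\end{theorem}

\begin{proof}
Condition (b) is approximate controllability of the deterministic linear equation on each interval $(s,\ell)$. For $\kappa\equiv1$ this is the theorem of Fujishiro and Yamamoto \cite{FY}.

\medskip\noindent{\bf Step 1:} \emph{Necessity.}
If (a) fails, there is a ball $U\subset\OO\setminus\overline\omega$ on which $|b|$ is bounded below. Then (C1)--(C3) hold with $\Phi(p)=p\operatorname{sgn}b$ and a constant $\zeta_0$. So Theorem \ref{neg} applies.

Suppose that (a) holds and (b) fails. Then $b=1_\omega b$ almost everywhere, and there are $s<\ell$ and $e\ne0$ with $1_\omega S(\ell,r)^*e=0$ for almost every $r>s$. Pair \eqref{mild} at $t=\ell$ with $(w(\ell)-w(s))e$ in $L^2(\Omega;X)$. The integrals over $(0,s)$ contribute nothing, because they are $\F_s$-measurable. On $(s,\ell)$ the terms $1_\omega\upsilon$ and $b\vartheta$ contribute nothing, by the choice of $e$. The other terms, and $\hat f$, are bounded independently of the control. So a nonzero continuous linear functional is bounded on the reachable set, which therefore is not dense.

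\medskip\noindent{\bf Step 2:} \emph{Control with the linear noise switched off.}
Assume (a) and (b), and let $\vartheta_1\in L^2(\Omega,\F_\ell;X)$. As in \cite{BG}, we act only on a short final interval. Let $\bar\vartheta$ be the solution for $\upsilon=0$, and take $\max\{0,\ell-t_*\}<s<\ell$. Changing the equation after time $s$ does not change any delayed argument on $J$.

Approximate $E[\vartheta_1-\bar\vartheta(\ell)\,|\,\F_s]$ by a simple random variable and apply (b) to each of its values. This gives an $\F_s$-measurable control $\upsilon^*$, supported in $(s,\ell]$, such that
\[
\Big|\int_s^\ell S(\ell,r)1_\omega\upsilon^*dr-E[\vartheta_1-\bar\vartheta(\ell)\,|\,\F_s]\Big|_{\OO}\le\ell-s .
\]
Let $\vartheta^*$ solve \eqref{mild} with this control and with $b$ replaced by $1_{[0,s]}(r)b$. The functions $\hat g$ and $\hat h$ are bounded, and $\bar\vartheta$ is bounded in mean square. Hence
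\[
\Big|\vartheta^*(\ell)-\bar\vartheta(\ell)-\int_s^\ell S(\ell,r)1_\omega\upsilon^*dr\Big|_{\OO}\le C(\ell-s)^{\gamma-1/2},
\]
with $C$ independent of $s$ and $\upsilon^*$. By martingale convergence, $\vartheta^*(\ell)\to\vartheta_1$ as $s\uparrow\ell$.

\medskip\noindent{\bf Step 3:} \emph{Cancelling the linear noise through the drift.}
It remains to show that, for fixed $s$, $\vartheta^*(\ell)$ lies in the closure of the reachable set. Put $v=1_{(s,\ell]}b\vartheta^*$. By (a), $v=1_\omega v$. Let $\vartheta^\varepsilon$ solve \eqref{ex} with the admissible control
\[
\upsilon^\varepsilon(t)=\upsilon^*(t)-\frac1\varepsilon\int_{(t-\varepsilon)^+}^tv(r)\,dw(r).
\]
By the stochastic Fubini theorem, the last term contributes $-\int_0^tS^\varepsilon(t,r)v(r)\,dw(r)$ to \eqref{mild}, where
\[
S^\varepsilon(t,r)=\frac1\varepsilon\int_r^{\min\{r+\varepsilon,t\}}S(t,r')\,dr'.
\]
Considering $t-r\ge2\varepsilon$ and $t-r<2\varepsilon$ separately, we see that $\|S^\varepsilon(t,r)\|\le C(t-r)^{\gamma-1}$. Also $S^\varepsilon(t,r)\to S(t,r)$ strongly. So the functions
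\[
c_\varepsilon(t)=\int_0^t\big|[S(t,r)-S^\varepsilon(t,r)]v(r)\big|_{\OO}^2\,dr
\]
are uniformly bounded and tend to zero for each $t$. Subtracting the equations for $\vartheta^\varepsilon$ and $\vartheta^*$, we get
\[
|\vartheta^\varepsilon(t)-\vartheta^*(t)|_{\OO}^2\le Cc_\varepsilon(t)+C\int_0^t(t-r)^{2\gamma-2}|\vartheta^\varepsilon(r)-\vartheta^*(r)|_{\OO}^2\,dr .
\]
The singular Gronwall inequality \cite[Lemma 7.1.1]{He} bounds the left side at $t=\ell$ by $Cc_\varepsilon(\ell)+C\int_0^\ell(\ell-r)^{2\gamma-2}c_\varepsilon(r)\,dr$. This tends to zero as $\varepsilon\to0$.
\end{proof}

\section{\textbf{Conclusion}}

For $\frac12<\gamma<1$, memory and non-degenerate multiplicative noise together give a local backward estimate that neither gives alone. The estimate rules out approximate controllability of \eqref{sys} under (B1) and (C1)--(C3). For the model \eqref{ex}, it reduces the question to the support of the noise coefficient and a deterministic linear problem. Our proof uses smooth coefficients and bounded delay terms. We do not know whether the estimate holds for coefficients that are only H\"older continuous in time, as in \cite{KRA}, or for delay terms of linear growth.

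\end{document}
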